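# Two Vectors Instead of Three: The Memory Needed to Loop the Conjugate Gradient Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The NLAFormer of Ma, Gao and Ng approximates the conjugate gradient (CG) iterates of an $n\times n$ symmetric positive definite system by looping a one-layer transformer that carries three vectors between passes. We determine how far this memory can be reduced. On compact sets of systems where CG does not terminate early, one attention head and $2n+5$ real numbers suffice for any prescribed accuracy. Conversely, on any set of matrices with nonempty interior, a one-layer loop with $h$ heads that delivers the first $4h+5$ iterates in its last column with sufficient accuracy must carry $2n-16h-16$ numbers, whatever its width and weights. Similar bounds hold for all continuous loops with a bounded number of matrix-vector products per pass, and for discontinuous loops when memory is counted in bits. Approximation is essential to the saving: a continuous loop that produces the iterates exactly, with one product per pass and no preprocessing, needs $3n-41$ numbers.

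**Key words.** Transformers, conjugate gradient method, memory lower bounds, Borsuk–Ulam theorem

**MSC codes.** 65F10, 65Y20, 68Q17, 68T07

## 1. Introduction

A transformer [18] acts on a matrix $P$ whose columns are tokens. One layer with $h$ heads computes

$$
\begin{aligned}
\mathrm{Attn}(P)&=P+\sum_{i=1}^h W_V^{(i)}P\,\mathrm{softmax}\big(P^\top W_K^{(i)\top}W_Q^{(i)}P\big),\\
\mathrm{TF}(P)&=\mathrm{Attn}(P)+\mathrm{FFN}(\mathrm{Attn}(P)).
\end{aligned}\tag{1.1}
$$

Here the softmax is taken in each column, and FFN applies a ReLU network with one hidden layer to each column. Feeding the output back into the same layer gives a looped transformer [10], which is a natural model for an iterative solver.

### 1.1. The Memory of the Conjugate Gradient Loop

For a symmetric positive definite (SPD) system $Ax=b$, the CG algorithm of Hestenes and Stiefel [11] starts from $x_0=0$, $d_0=r_0=b$, and sets

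$$
\begin{aligned}
&\alpha_t=\frac{\|r_t\|^2}{d_t^\top Ad_t},\qquad x_{t+1}=x_t+\alpha_td_t,\qquad r_{t+1}=r_t-\alpha_tAd_t,\\
&\beta_{t+1}=\frac{\|r_{t+1}\|^2}{\|r_t\|^2},\qquad d_{t+1}=r_{t+1}+\beta_{t+1}d_t.
\end{aligned}\tag{1.2}
$$

Ma, Gao and Ng [14, Theorem 3.1] approximate (1.2) with a one-layer, two-head loop block. Attention forms $Ad_t$, the FFN approximates the rest of the step, and the last column carries $(d_t,x_t,r_t)$. They also probe trained models, and report that the probes approach $r_t$ and $d_t$ even when only the iterates are supervised. This raises a question: how much must a loop remember in order to produce the CG iterates?

An FFN can approximate any continuous map, so an answer must allow arbitrary nonlinear encodings of the state. The Faber–Manteuffel theorem [8] concerns linear recurrences and does not cover these. Lower bounds for linear systems in the matrix-vector model [4, 6] count products and leave memory unrestricted. The bounds of Gatmiry et al. [9] count layers, and those of Marsden et al. [15] concern nonsmooth convex optimization. Zhang [19] simulates loops with a small state in small space, without treating numerical algorithms.

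Continuous encodings are usually bounded by topological arguments. Examples include nonlinear widths [7], online convolution [1] and recurrent ridge regression [12]. In those settings the input is unavailable once it has been encoded. A looped transformer can consult $A$ again, along directions that depend on its state. Our lower bounds have to account for this access.

### 1.2. Our Contributions

We prove three results on the memory carried between passes. Temporary storage inside a pass, and the storage of $A$ and $b$, are not counted.

First, we give a recurrence with one product per pass and $2n+5$ stored numbers that approximates the CG iterates arbitrarily well, on compact sets where CG does not terminate early. A one-layer, one-head block realizes it (Theorem 3.1). This improves both the memory and the number of heads in [14].

Second, the leading term $2n$ is optimal for every fixed number of heads. A one-layer block with $h$ heads, read at its last column, needs memory $2n-O(h)$ to reproduce $4h+5$ iterates with sufficient accuracy on an open set of matrices. Any continuous loop with $q$ products per pass needs $2n-O(q)$ for $4q+3$ iterates. We also prove a version at an accuracy independent of $n$, and an average-case version in bits that needs no continuity (Theorem 4.1 and Corollary 4.2).

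Third, recurrence (1.2) is optimal, up to an additive constant, among exact continuous loops with one product per pass and no preprocessing (Theorem 5.1). Exact and arbitrarily accurate computation therefore differ by a whole vector. This resembles the gap between rank and border rank for bilinear maps [2]. We know of no earlier lower bound on the storage of CG that allows nonlinear encodings.

Section 2 defines memory and summarizes the bounds. Section 3 gives the construction. Sections 4 and 5 prove the lower bounds for approximate and exact iterates, and Section 6 concludes.

### 1.3. Notations

Norms are Euclidean or Frobenius, and $\|\cdot\|_2$ is the spectral norm. The space $\mathcal S$ of symmetric $n\times n$ matrices carries the Frobenius inner product, and interiors and gradients are taken in $\mathcal S$. We write $\mathrm{dist}_j(G)$ for the distance from $G$ to the matrices of rank at most $j$. In the lower bounds, $b\ne0$ is fixed.

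Let $\mathcal K_t=\mathrm{span}(b,Ab,\dots,A^{t-1}b)$. We use the following standard facts [11]. If $\dim\mathcal K_t=t$ and the columns of $U$ are a basis of $\mathcal K_t$, then

$$
x_t=U(U^\top AU)^{-1}U^\top b=p_t(A)b,\qquad r_t=\pi_t(A)b\perp\mathcal K_t,\qquad \pi_t(z)=1-zp_t(z).\tag{1.3}
$$

The polynomial $p_t$ has degree $t-1$. Its coefficients are rational functions of the moments $b^\top A^ib$, $i<2t$, and are regular at such $A$. The directions $d_t$ are $A$-orthogonal. After termination, the iterates stay at $A^{-1}b$.

We call $A$ *cyclic* if $\mathcal K_n=\mathbb R^n$. Equivalently, its eigenvalues are simple and $b$ has no zero coordinate in its eigenbasis. The noncyclic matrices form the zero set of a nonzero polynomial.

## 2. Measuring the Memory of a Loop

We use the prompt of [14], with columns numbered $0,\dots,n$:

$$
P=\begin{bmatrix}0&a_1&\cdots&a_n\\0&b_1&\cdots&b_n\\0&0&\cdots&0\\e_0&e_1&\cdots&e_n\end{bmatrix}.
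$$

The $a_j$ are the columns of $A$, the $e_j$ are the unit vectors of $\mathbb R^{n+1}$, and the third block has any number of work rows. An *NLAFormer* computes $P_0=\mathrm{TF}_{\rm pre}(P)$ and $P_t=\mathrm{TF}_{\rm loop}(P_{t-1})$. Its output $\hat x_t$ is a function of the last column of $P_t$.

We say that it has *memory $m$* if, for each $t$ under consideration, the matrices $P_t-P$ span a space of dimension at most $m$ as the input varies. For example, this holds if only $m$ fixed entries differ from the prompt. The layout of [14] has memory $3n$.

A general *loop with memory $m$ and $q$ products per pass* starts from a state $s_0\in\mathbb R^m$ that does not depend on $A$. In pass $t$ it multiplies $A$ by $q$ vectors, each chosen from $s_{t-1}$ and the earlier products of that pass. From $s_{t-1}$ and these products it forms $s_t\in\mathbb R^m$ and an output $\hat x_t$. All these maps are continuous and may depend on $t$ and $b$. The output need not be stored.

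Recurrence (1.2) is such a loop with $q=1$ and $m=3n$. With $q=2$ one can recompute $r_t=b-Ax_t$, which gives $m=2n$. On a compact set of cyclic SPD matrices this second loop is Lipschitz near its trajectories. Rounding its state therefore gives accuracy $\varepsilon$ with $2n\log_2(1/\varepsilon)+O(1)$ bits as $\varepsilon\to0$.

| Model | Iterates | Lower bound | Upper bound |
|---|---|---|---|
| NLAFormer, one-layer loop, $h\ge1$ heads | arbitrarily accurate | $2n-16h-16$ | $2n+5$ |
| Loop, $q=1$ | arbitrarily accurate | $2n-24$ | $2n+5$ |
| Loop, $q=1$ | exact | $3n-41$ | $3n$ |
| Loop, $q\ge2$ | either | $2n-16q-8$ | $2n$ |

*Table 1. Memory needed for the first $k$ iterates on a compact set of SPD matrices that has nonempty interior and satisfies $r_{k-1}\neq0$. The lower bounds assume $k\ge4h+5$ in the first row and $k\ge 4q+3$ in the others.*

One notion covers both models. An *$(m,Q)$-scheme* on a set $\mathcal A\subset\mathcal S$ consists of a continuous state map $S:\mathcal A\to\mathbb R^m$ and queries $v_1,\dots,v_Q$, where $v_i$ is a continuous function of $S(A),Av_1,\dots,Av_{i-1}$. Its output is an arbitrary function of the *transcript* $(S(A),Av_1,\dots,Av_Q)$. There is no limit on the work used to compute $S(A)$.

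**Lemma 2.1.** *Two consecutive outputs $(\hat x_t,\hat x_{t+1})$ of a loop with memory $m$ and $q$ products per pass are the output of an $(m,2q)$-scheme. For an NLAFormer with memory $m$ and a one-layer, $h$-head loop block, they are the output of an $(m,2h+1)$-scheme.*

*Proof.* For a loop, take $S=s_{t-1}$.

For an NLAFormer, let $S(A)$ be the coordinates of $P_t-P$ in a fixed space of dimension $m$. One product gives $a_n$, and hence the last column $p$ of $P_t$. In each head, the scores of the last column are $P_t^\top W_K^\top W_Qp$. Given $S(A)$, they require one product with $A^\top=A$. If $\sigma$ is their softmax, then $W_VP_t\sigma$ requires one more product. All these queries depend continuously on the earlier data. Since the FFN acts on columns separately, the transcript determines the last columns of $P_t$ and $P_{t+1}$. ∎

## 3. Running the Conjugate Gradient Algorithm with Two Vectors

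**Theorem 3.1.** *Let $1\le k\le n$, and let $\mathcal C$ be a compact set of SPD systems $(A,b)$ with $r_{k-1}\ne0$. For every $\varepsilon>0$, each of the following exists and satisfies $\|\hat x_t-x_t\|\le\varepsilon$ on $\mathcal C$ for $1\le t\le k$:*

*(i) a loop with memory $2n+5$ and one product per pass;*

*(ii) an NLAFormer with memory $2n+5$ in which $\mathrm{TF}_{\rm pre}$ and $\mathrm{TF}_{\rm loop}$ each have one layer and one head.*

The idea is to add a small multiple of the residual to the iterate. One product with the perturbed iterate then gives both an approximate residual and the next step length. Fix $\eta>0$ and put

$$
u_t=x_t+\eta r_t,\quad w_t=(I-\eta A)d_t,\quad \rho_t=\|r_t\|^2,\quad\gamma_t=d_t^\top Ad_t,\quad\delta_t=\|d_t\|^2 .
$$

Let $w_{-1}=0$, $\beta_0=\gamma_{-1}=\delta_{-1}=0$, $\nu_0=1$, and $\nu_t=2$ for $t\ge1$. We first show that these quantities obey a closed recurrence.

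**Lemma 3.2.** *If $r_t\ne0$, then the state $s_t=(u_t,w_{t-1},\rho_t,\beta_t,\gamma_{t-1},\delta_{t-1},\nu_t)$ and the vector $g_t=b-Au_t$ determine $s_{t+1}$ through*

$$
\begin{aligned}
\gamma_t&=\eta^{-2}(\nu_t\eta\rho_t-u_t^\top g_t)-\beta_t^2\gamma_{t-1},& \alpha_t&=\rho_t/\gamma_t,\\
w_t&=g_t+\beta_tw_{t-1},& u_{t+1}&=u_t+\alpha_tw_t,\\
\delta_t&=\rho_t+\beta_t^2\delta_{t-1},&\nu_{t+1}&=2,\\
\rho_{t+1}&=\alpha_t^2\eta^{-2}(\|w_t\|^2-\delta_t+2\eta\gamma_t)-\rho_t,&\beta_{t+1}&=\rho_{t+1}/\rho_t .
\end{aligned}\tag{3.1}
$$

*Proof.* We have $g_t=(I-\eta A)r_t$, so the two vector identities follow from (1.2).

For $t\ge1$, orthogonality gives $x_t^\top r_t=0$ and $x_t^\top Ar_t=(b-r_t)^\top r_t=-\rho_t$. Together with $x_0=0$, this yields

$$u_t^\top g_t=\nu_t\eta\rho_t-\eta^2r_t^\top Ar_t\qquad(t\ge0).$$

From $r_t=d_t-\beta_td_{t-1}$ and $A$-orthogonality, we get $r_t^\top Ar_t=\gamma_t+\beta_t^2\gamma_{t-1}$. This proves the formula for $\gamma_t$. The formula for $\delta_t$ follows from $r_t\perp d_{t-1}$. Finally,

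$$\|w_t\|^2=\delta_t-2\eta\gamma_t+\eta^2\|Ad_t\|^2,\qquad \alpha_t^2\|Ad_t\|^2=\|r_t-r_{t+1}\|^2=\rho_t+\rho_{t+1},$$

which gives the formula for $\rho_{t+1}$. ∎

The identities for $r_t^\top Ar_t$ and $\|Ad_t\|^2$ are familiar from parallel variants of CG [5, 16], where they reduce synchronization. We now prove the theorem.

*Proof of Theorem 3.1.* Choose $\eta$ so that $\eta\|r_t\|\le\varepsilon/2$ on $\mathcal C$ for $t\le k$. Start from $s_0=(\eta b,0,\|b\|^2,0,0,0,1)$, apply (3.1), and output $u_t$. This proves (i).

For (ii), use $2n+5$ state rows and $n+1$ scratch rows. The key of column $j\ge1$ is $(a_j,b_j)$, and that of column $0$ is zero. The query of a column is $(-u,1)$, where $u$ is read from its state rows and $1$ is the sum of its position rows. The value map copies the position rows into the scratch rows.

The scores of the last column are then $0$ and the entries of $g=b-Au$. Its scratch rows receive their softmax $\sigma$, and the $j$th entry of $g$ equals $\log(\sigma_j/\sigma_0)$. By Lemma 3.2, the increment of the state is therefore a function of $(s,\sigma)$. The pairs $(s,\sigma)$ met by exact trajectories at times $t<k$ form a compact set on which $\rho_t$, $\gamma_t$ and all $\sigma_j$ are positive. The increment is thus continuous on a compact neighborhood of this set. By the universal approximation theorem [13], a ReLU network with one hidden layer approximates it there to any tolerance. We represent its output bias by a constant hidden unit.

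Subtract from every preactivation a large multiple of the sum of the position rows $0,\dots,n-1$. This has no effect in the last column. It switches off all these units in the other columns, where the state is zero and the scratch entries lie in $[0,1]$. Add $n+1$ further units that subtract $\mathrm{ReLU}(\sigma)=\sigma$ from the scratch rows of every column. After each pass, only the state rows of the last column differ from $P$.

The block $\mathrm{TF}_{\rm pre}$ is built in the same way. Since $u=0$ in the prompt, the same head supplies $g=b$, from which the FFN approximates $s_0$. By uniform continuity and induction over the $k$ passes, the computed states converge uniformly on $\mathcal C$ to the exact ones as the tolerances tend to zero. Small enough tolerances give total error at most $\varepsilon$. ∎

The parameter $\eta$ need not be small if one only wants fast convergence. Since $A^{-1}b-u_t=(I-\eta A)(A^{-1}b-x_t)$, the energy error of $u_t$ is at most that of $x_t$ whenever $\eta\le2/\|A\|_2$. These are statements in exact arithmetic. Recurrence (3.1) divides by $\eta^2$, and we make no claim about its stability under rounding.

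## 4. Lower Bounds for Approximate Iterates

In this section $Q\ge1$, and

$$t=2Q+2,\qquad D=2n-4t=2n-8Q-8.$$

A scheme is *$\varepsilon$-accurate* at $A$ if it outputs vectors within $\varepsilon$ of $x_t$ and $x_{t+1}$. An *$M$-bit scheme* is defined like a scheme, except that $S$ takes values in $\{0,1\}^M$ and all maps are only required to be Borel measurable.

**Theorem 4.1.**

*(i) Let $\mathcal A$ be a set of SPD matrices with nonempty interior. There is $\varepsilon>0$, depending only on $\mathcal A$, $b$ and $Q$, such that every $(m,Q)$-scheme that is $\varepsilon$-accurate on $\mathcal A$ has $m\ge D$.*

*(ii) For every $\theta>0$ there are $\varepsilon>0$ and $n_1$, depending only on $\theta$ and $Q$, with the following property. If $n\ge n_1$ and $\|b\|=1$, every $(m,Q)$-scheme that is $\varepsilon$-accurate on $\{A:I\preceq A\preceq2I\}$ has $m\ge(2-\theta)n$.*

*(iii) Let $A$ be a random SPD matrix with a density on $\mathcal S$, and let $0<\varepsilon<1$. Every $M$-bit scheme with $Q$ queries that is $\varepsilon$-accurate with probability at least $1/2$ has $M\ge D\log_2(1/\varepsilon)-C_0$. The constant $C_0$ depends only on the distribution, $b$ and $Q$.*

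Lemma 2.1 turns each part into a statement about loops and transformers. We record the first.

**Corollary 4.2.** *Let $\mathcal A$ be as in (i), and fix $h$ and $q$. For all sufficiently small $\varepsilon$, the following hold on $\mathcal A$.*

- *An NLAFormer with a one-layer, $h$-head loop block that approximates $x_1,\dots,x_{4h+5}$ within $\varepsilon$ has memory at least $2n-16h-16$. Its width, weights and preprocessing block are unrestricted.*
- *A loop with $q$ products per pass that approximates $x_1,\dots,x_{4q+3}$ within $\varepsilon$ has memory at least $2n-16q-8$.*

We first establish four lemmas. The first finds two matrices that a scheme cannot distinguish. Their difference must annihilate the queries, which themselves depend on that difference. We include this fixed-point condition among the equations solved by the Borsuk–Ulam theorem.

Call a symmetric matrix $\Pi$ *admissible* if $0\preceq\Pi\preceq I$ and $\mathrm{rank}(I-\Pi)\le Q$. For $G\in\mathcal S$, the matrix

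$$G-\Pi^{1/2}G\Pi^{1/2}=(I-\Pi^{1/2})G+\Pi^{1/2}G(I-\Pi^{1/2})$$

then has rank at most $2Q$. Hence

$$
\langle G,\Pi G\Pi\rangle=\|\Pi^{1/2}G\Pi^{1/2}\|^2\ge\mathrm{dist}_{2Q}(G)^2.\tag{4.1}
$$

**Lemma 4.3.** *Consider an $(m,Q)$-scheme on the ball $\|A-A_0\|\le\tau$, and a subspace $\mathcal G\subset\mathcal S$ with $\dim\mathcal G>m$. There are $G\in\mathcal G$ with $\|G\|=\tau$ and an admissible $\Pi$ such that the two matrices $A_0\pm\Pi G\Pi$ have the same transcript, and $\Pi$ annihilates their queries.*

*Proof.* For $\|E\|\le\tau$, let $V(E)$ be the $n\times Q$ matrix whose $i$th column is the sum of the $i$th queries made on $A_0+E$ and on $A_0-E$. It is continuous and even in $E$. For $\mu>0$, put

$$\Pi_\mu(E)=\big(I+\mu^{-1}V(E)V(E)^\top\big)^{-1}.$$

This matrix is admissible, and the singular value decomposition of $V(E)$ gives $\|\Pi_\mu(E)V(E)\|_2\le\sqrt\mu/2$.

On the sphere $\max(\|G\|,\|E\|)=\tau$ in $\mathcal G\times\mathcal S$, consider the map

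$$
(G,E)\longmapsto\big(S(A_0+E)-S(A_0-E),\;E-\Pi_\mu(E)\,G\,\Pi_\mu(E)\big)\in\mathbb R^m\times\mathcal S .
$$

It is continuous and odd, and its target has smaller dimension than $\mathcal G\times\mathcal S$. By the Borsuk–Ulam theorem it has a zero. At a zero we have $\|E\|\le\|G\|$, so $\|G\|=\tau$.

Let $\mu\to0$ along a sequence on which these zeros and the matrices $\Pi_\mu(E)$ converge. In the limit, $\Pi$ is admissible, $\|G\|=\tau$, and

$$E=\Pi G\Pi,\qquad \Pi V(E)=0,\qquad S(A_0+E)=S(A_0-E).$$

Suppose that the two runs agree before query $i$. Then they choose the same $v_i$, so the $i$th column of $V(E)$ is $2v_i$. Thus $\Pi v_i=0$ and $Ev_i=0$, and the two answers agree. Induction on $i$ finishes the proof. ∎

By (4.1), we should look for many linear functionals of the iterates whose gradients have rank greater than $2Q$. For a polynomial $f$ of degree at most $N$, write

$$f[\lambda,z]=\frac{f(z)-f(\lambda)}{z-\lambda}=\sum_{i=0}^{N-1}f^{[i]}(\lambda)z^i .$$

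**Lemma 4.4.** *Fix $A_0\in\mathcal S$ and $N\ge1$, and let $U=[b,A_0b,\dots,A_0^{N-1}b]$. Let $f_j$ be finitely many polynomials of degree at most $N$, whose coefficients may depend smoothly on $A$. Let $y_j$ be fixed vectors orthogonal to the Krylov space $\mathcal K_{2N}$ of $A_0$. The gradient at $A_0$ of $A\mapsto\sum_jy_j^\top f_j(A)b$ is*

$$G(y)=\tfrac12(ZU^\top+UZ^\top),\qquad\text{with}\quad U^\top Z=0.$$

*In an orthonormal eigenbasis of $A_0$ with eigenvalues $\lambda_l$, row $l$ of $Z$ is the coefficient vector of $\sum_jy_{j,l}\,f_j[\lambda_l,z]$. Moreover,*

$$
\|G(y)\|^2=\tfrac12\|ZU^\top\|^2,\qquad \mathrm{dist}_{2Q}(G(y))^2=\tfrac12\,\mathrm{dist}_Q(ZU^\top)^2.\tag{4.2}
$$

*Proof.* Varying the coefficients contributes nothing, because $y_j\perp A_0^ib$ for $i\le N$. With the coefficients fixed, the derivative of $f_j(A)b$ in the direction $E$ is $\sum_if_j^{[i]}(A_0)EA_0^ib$. This gives the stated gradient, where column $i$ of $Z$ is $\sum_jf_j^{[i]}(A_0)y_j$. The description of the rows follows.

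Since $\deg f_j^{[i]}<N$, the columns of $Z$ are orthogonal to $\mathcal K_N$. So $G(y)$ is block off-diagonal with respect to $\mathcal K_N\oplus\mathcal K_N^\perp$. Its nonzero singular values are those of $\frac12ZU^\top$, each taken twice. This proves (4.2). ∎

The next lemma contains the property of CG that forces a second vector.

**Lemma 4.5.** *Let $A$ be cyclic and SPD, with $n\ge t+2$. If polynomials $\varphi_0,\varphi_1,\varphi_2$ of degree at most $Q$ satisfy $\varphi_1p_t+\varphi_2p_{t+1}=\varphi_0$, then all three vanish.*

*Proof.* The polynomial $\omega=\varphi_1\pi_t+\varphi_2\pi_{t+1}=\varphi_1+\varphi_2-z\varphi_0$ has degree at most $Q+1$. Thus $\deg(\varphi_j\omega)\le2Q+1<t$, and (1.3) gives

$$\|\omega(A)b\|^2=r_t^\top(\varphi_1\omega)(A)b+r_{t+1}^\top(\varphi_2\omega)(A)b=0 .$$

Since $A$ is cyclic, $\omega=0$. The polynomials $\pi_t$ and $\pi_{t+1}$ are consecutive orthogonal polynomials for the spectral measure of $(A,b)$, so they are coprime. Therefore $\pi_{t+1}$ divides $\varphi_1$. As $\deg\pi_{t+1}>Q$, we get $\varphi_1=0$, and then $\varphi_2=\varphi_0=0$. ∎

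**Lemma 4.6.** *Let $A_0$ be cyclic and SPD, with $n>2t$, and let $\mathcal Y=\mathcal K_{2t}^\perp\times\mathcal K_{2t}^\perp$. For every nonzero $y=(y_1,y_2)\in\mathcal Y$, the gradient $G(y)$ of $y_1^\top x_t+y_2^\top x_{t+1}$ at $A_0$ has rank greater than $2Q$.*

*Proof.* Apply Lemma 4.4 with $N=t$, $f_1=p_t$ and $f_2=p_{t+1}$. Since $U$ has full column rank, it suffices by (4.2) to show that $\mathrm{rank}\,Z>Q$.

Work in the eigenbasis. We have $\sum_ly_{j,l}b_l\lambda_l^i=0$ for $i<2t$, with distinct $\lambda_l$ and nonzero $b_l$. By the invertibility of Vandermonde matrices, a nonzero $y_j$ has more than $2t$ nonzero coordinates. Choose a set $\mathcal L$ of $Q+1$ indices $l$ with $(y_{1,l},y_{2,l})\ne0$.

Suppose that the corresponding rows of $Z$ are dependent. Then there are $c_l$, not all zero, with

$$\sum_{l\in\mathcal L}c_l\big(y_{1,l}\,p_t[\lambda_l,z]+y_{2,l}\,p_{t+1}[\lambda_l,z]\big)=0 .$$

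Multiplying by $\prod_{l\in\mathcal L}(z-\lambda_l)$ gives $\varphi_1p_t+\varphi_2p_{t+1}=\varphi_0$, where $\deg\varphi_0\le Q$ and

$$\varphi_j=\sum_{l\in\mathcal L}c_l\,y_{j,l}\prod_{l'\in\mathcal L\setminus\{l\}}(z-\lambda_{l'}),\qquad j=1,2.$$

Evaluating at a point $\lambda_l$ with $c_l\ne0$ shows that $\varphi_1$ and $\varphi_2$ are not both zero. This contradicts Lemma 4.5. ∎

We can now prove the theorem.

*Proof of Theorem 4.1.* For (i), we may assume $D>0$. Choose a cyclic $A_0$ in the interior of $\mathcal A$. Let $\mathcal Y$ be as in Lemma 4.6, so that $\dim\mathcal Y=D$. Let $F(A)$ be the orthogonal projection of $(x_t,x_{t+1})$ onto this fixed space, and let $F'$ be its derivative at $A_0$. Thus $y^\top F'E=\langle G(y),E\rangle$.

By Lemma 4.6, compactness of the unit sphere of $\mathcal Y$, and Taylor's theorem, there are $c,C,\tau_0>0$ such that the ball of radius $\tau_0$ about $A_0$ lies in $\mathcal A$, and

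$$
\begin{gathered}
\mathrm{dist}_{2Q}(G(y))^2\ge c\|y\|^2,\qquad \|G(y)\|\le C\|y\|\qquad(y\in\mathcal Y),\\
\|F(A_0+E)-F(A_0-E)-2F'E\|\le C\|E\|^2\qquad(\|E\|\le\tau_0).
\end{gathered}\tag{4.3}
$$

Put $\tau=\min(\tau_0,c/C^2)$ and $\varepsilon=c\tau/(3C)$, and suppose that $m<\dim\mathcal Y$. The map $y\mapsto G(y)$ is linear and injective. Lemma 4.3, applied to its image, gives $y$ with $\|G(y)\|=\tau$ and $E=\Pi G(y)\Pi$ such that $A_0\pm E$ have the same output. By (4.1),

$$\|F'E\|\ge\frac{\langle G(y),E\rangle}{\|y\|}\ge c\|y\|\ge\frac{c\tau}{C}.$$

Since $\|E\|\le\tau$, it follows that $\|F(A_0+E)-F(A_0-E)\|\ge c\tau/C=3\varepsilon$. Accuracy at both matrices would bound this difference by $2\sqrt2\,\varepsilon$, a contradiction.

For (ii), fix $n_0>\max(2t,4t/\theta)$. Fix a unit vector $b_*\in\mathbb R^{n_0}$ and a symmetric matrix $A_*$ that is cyclic for $b_*$ and has spectrum in $(1,2)$. Stars denote the objects above for this system. Put $J=\lfloor n/n_0\rfloor$. After an orthogonal change of basis, we may assume $b=(b_*,0,\dots,0)$. Let $A_0$ be the direct sum of $J$ copies of $A_*$ and a block $\frac32I$ that fills the remaining dimensions.

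Let $\mathcal Y$ be the direct sum of $J$ copies of $\mathcal Y_*$, one in each copy of $\mathbb R^{n_0}$. Its dimension $J(2n_0-4t)$ is at least $(2-\theta)n$ for large $n$. It remains to check (4.3) with constants independent of $n$, since the rest of the proof of (i) uses only (4.3).

The systems $(A_0,b)$ and $(A_*,b_*)$ have the same moments, and hence the same CG polynomials. Lemma 4.4 applies to each $y=(y^1,\dots,y^J)\in\mathcal Y$. The row blocks of $ZU^\top$ are the matrices $Z_*(y^j)U_*^\top$, padded with zeros. Row blocks of a matrix of rank at most $Q$ have rank at most $Q$, so (4.2) gives

$$
\|G(y)\|^2=\sum_j\|G_*(y^j)\|^2,\qquad \mathrm{dist}_{2Q}(G(y))^2\ge\sum_j\mathrm{dist}_{2Q}(G_*(y^j))^2 .
$$

The first line of (4.3) therefore holds with the constants of $(A_*,b_*)$.

For the second line, note that when $\|A\|_2\le2$ and $i\le2t+1$, the vectors $A^ib$ and the moments $b^\top A^ib$ are bounded in terms of $t$ alone, as are their first two derivatives. The coefficients of $p_t$ and $p_{t+1}$ are fixed rational functions of the moments, regular at the moments of $(A_*,b_*)$. So the second derivative of $F$ is bounded on a ball about $A_0$, with bound and radius independent of $n$. This proves (ii).

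For (iii), we may again assume $D>0$. We enumerate the states, as in the method of Borodin and Cook [3], and condition a Gaussian matrix on the answers, as in [17].

Choose a compact set $\mathcal C$ of cyclic SPD matrices with probability at least $3/4$. Let $\Gamma$ be the standard Gaussian measure on $\mathcal S$. By absolute continuity, there is $\kappa>0$ such that every set of probability at least $1/4$ has $\Gamma$-measure at least $\kappa$. This applies to the set of matrices in $\mathcal C$ at which the scheme is accurate.

Fix one of the $2^M$ states, and run the scheme from that state on every matrix. We claim that the matrices of $\mathcal C$ at which this run is accurate have $\Gamma$-measure at most $C_1\varepsilon^D$, with $C_1$ independent of the scheme and of $\varepsilon$. The claim gives $\kappa\le2^MC_1\varepsilon^D$, which is (iii).

Take $A_0\in\mathcal C$, and define $\mathcal Y$, $F$ and $c$ as in (i). Choose an open ball $\mathcal B$ about $A_0$ on which the derivative of $F$ differs from $F'$ by at most $\sqrt c/2$ in operator norm. Finitely many such balls cover $\mathcal C$, so it suffices to prove the claim for one of them.

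Draw $A$ from $\Gamma$ and condition on the answers. This fixes the queries and the output. Let $\Pi$ be the orthogonal projector onto the orthogonal complement of the queries. Each answer is a linear measurement chosen from the earlier answers. By induction, the conditional law of $A$ is therefore a translate of the standard Gaussian law on $\{\Pi E\Pi:E\in\mathcal S\}$.

Consider the subspace $\mathcal E=\{\Pi G(y)\Pi:y\in\mathcal Y\}$. For $E=\Pi G(y)\Pi$, (4.1) and (4.3) give

$$y^\top F'E=\|E\|^2\ge c\|y\|^2.$$

Thus $\dim\mathcal E=D$, and $\|F'E\|\ge\sqrt c\,\|E\|$ on $\mathcal E$. It follows that $\|F(A)-F(A')\|\ge\frac12\sqrt c\,\|A-A'\|$ whenever $A,A'\in\mathcal B$ and $A-A'\in\mathcal E$.

On each translate of $\mathcal E$, the matrices of $\mathcal B$ for which the fixed output is accurate therefore form a set of diameter at most $6\varepsilon/\sqrt c$. The Gaussian density on the translate is at most one. By Fubini's theorem, the conditional probability is at most $(6\varepsilon/\sqrt c)^D$. Averaging over the answers proves the claim. ∎

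With $Q=2q$, part (iii) shows that the rounded two-vector loop of Section 2 is optimal in bits as $\varepsilon\to0$, up to a factor $1-O(q/n)$, for every $q\ge2$.

## 5. A Lower Bound for Exact Iterates

Recurrence (3.1) degenerates at $\eta=0$. The next theorem shows that no other choice of state can remove the error while keeping two vectors and one product.

**Theorem 5.1.** *A loop with one product per pass that outputs $x_1,\dots,x_6$ exactly on a nonempty open set of SPD matrices has memory at least $3n-41$.*

We may assume that $n\ge14$ and, by shrinking the open set $\mathcal A$, that all its matrices are cyclic. Let $v_j$ be the query of pass $j$. We first show that the queries are tightly constrained. This uses the fact that $s_0$ does not depend on $A$.

**Lemma 5.2.** *For $A\in\mathcal A$ and $j\le6$, we have $v_j=\psi_j(A)b$, where $\psi_j$ has degree exactly $j-1$ and its coefficients are continuous in $A$. Moreover, at some $A_0\in\mathcal A$ the polynomials $1,\psi_5,z\psi_5,p_5,p_6$ are linearly independent.*

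*Proof.* We show by induction that $v_1,\dots,v_j$ span $\mathcal K_j$. Let $w\perp v_1,\dots,v_j$. For small $\xi$, the first $j$ passes on $A+\xi ww^\top$ are the same as on $A$, so $x_j$ does not depend on $\xi$. By induction $w\perp\mathcal K_{j-1}$, so $\mathcal K_j$ does not depend on $\xi$ either. Differentiating (1.3) with $U$ fixed gives

$$0=\frac{d}{d\xi}\,b^\top x_j\Big|_{\xi=0}=-(w^\top x_j)^2 .$$

Hence the span of the queries contains $x_j\in\mathcal K_j\setminus\mathcal K_{j-1}$, and so equals $\mathcal K_j$. This gives the polynomials $\psi_j$. Their coefficients are continuous because $v_j$ and the Krylov basis are continuous in $A$.

For the second assertion, fix $A\in\mathcal A$. It is tridiagonal in the orthonormal basis $\ell_i=r_i/\|r_i\|$, $0\le i<n$, with nonzero entries next to the diagonal. Add the small perturbation

$$\xi\,\ell_4\ell_4^\top+\zeta(\ell_4\ell_5^\top+\ell_5\ell_4^\top).$$

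It vanishes on $\mathcal K_4$. So it changes neither the first four passes, nor the first four CG steps, nor the vectors $A^ib$ with $i\le4$. In particular, it leaves unchanged $\psi_5$, $p_4$, and the polynomial $\chi$ of degree four with $d_4=\chi(A)b$.

Since $\ell_4^\top d_4=\|r_4\|$ and $\ell_5^\top d_4=0$, the perturbation adds $\xi$ to $1/\alpha_4$. The perturbed matrix is still tridiagonal, so $r_5$ remains parallel to $\ell_5$, and $\beta_5=\alpha_4^2(\ell_5^\top A\ell_4+\zeta)^2$. Thus $(\alpha,\beta)=(\alpha_4,\beta_5)$ ranges over a nonempty open subset of $\mathbb R^2$.

Work modulo $\Omega=\mathrm{span}(1,\psi_5,z\psi_5)$. By (1.2), $p_5$ and $p_6$ span the same space as

$$p_4+\alpha\chi\qquad\text{and}\qquad -zp_4-\alpha z\chi+\beta\chi .$$

Suppose that these two are dependent for all $(\alpha,\beta)$ in the open set. Dependence is a polynomial condition, so it then holds for all real $(\alpha,\beta)$. We have $p_4\notin\Omega$, since $\deg p_4=3$. Taking $\alpha=0$ and $\beta=0,1$ shows that $zp_4$ and $\chi$ are multiples of $p_4$ modulo $\Omega$. Taking a small $\alpha\ne0$ shows the same for $z\chi$.

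Hence $1,p_4,zp_4,\chi,z\chi$ lie in a space of dimension four. Since $\chi=(p_5-p_4)/\alpha_4$, this contradicts Lemma 4.5 with $Q=1$ and $t=4$. ∎

*Proof of Theorem 5.1.* Take $A_0$ from Lemma 5.2. Let $\Pi$ be the orthogonal projector onto the orthogonal complement of its queries $v_5,v_6$. Apply Lemma 4.4 with $N=6$, $f_1=p_5$ and $f_2=p_6$, and with $f_3$ equal to the fixed polynomial $\psi_5$ belonging to $A_0$. Here $y$ ranges over $\mathcal Y=(\mathcal K_{12}^\perp)^3$, which has dimension $3n-36$. We first show that

$$\Pi G(y)\Pi\ne0\qquad\text{for all nonzero }y\in\mathcal Y.\tag{5.1}$$

Since $v_5,v_6\in\mathcal K_6$, the projector $\Pi$ preserves $\mathcal K_6$ and satisfies $\Pi Z=Z$. Hence $2\Pi G(y)\Pi=ZU^\top\Pi+\Pi UZ^\top$, and the two terms have orthogonal ranges. If the sum vanishes, then $\Pi UZ^\top=0$. Each row of $Z$, read as a polynomial, then lies in $\mathrm{span}(\psi_5,\psi_6)$. So for each $l$ there are constants $c_0,c_1,c_2$ with

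$$y_{1,l}\,p_5+y_{2,l}\,p_6+y_{3,l}\,\psi_5-c_0=(z-\lambda_l)(c_1\psi_5+c_2\psi_6).$$

The left side has degree at most five, so $c_2=0$. The independence in Lemma 5.2 now gives $c_1=0$ and $y_{1,l}=y_{2,l}=y_{3,l}=0$. This proves (5.1).

Suppose that the memory satisfies $m+5<3n-36$. Append the five coefficients of $\psi_5$ to the state $s_4$. Passes 5 and 6 then form an $(m+5,2)$-scheme. By (5.1), the space $\{G(y):y\in\mathcal Y\}$ has dimension $3n-36$. For each small $\tau$, Lemma 4.3 gives $y_\tau$ with $\|G(y_\tau)\|=\tau$ and $E_\tau=\Pi_\tau G(y_\tau)\Pi_\tau$ such that $A_0\pm E_\tau$ have the same transcript.

The symmetric matrix $I-\Pi_\tau$ has rank at most two and fixes two independent queries. It is therefore the orthogonal projector onto their span, and so $\Pi_\tau\to\Pi$ as $\tau\to0$. Along a subsequence, $y_\tau/\tau\to y\ne0$, and hence $E_\tau/\tau\to\Pi G(y)\Pi$.

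The matrices $A_0\pm E_\tau$ have the same iterates $x_5$ and $x_6$. They also have the same query $v_5$, represented by the same polynomial $\psi^\tau$, and $\psi^\tau\to f_3$. Thus

$$y_1^\top x_5+y_2^\top x_6+y_3^\top\psi^\tau(A)b$$

takes equal values at $A=A_0\pm E_\tau$. Divide the difference by $2\tau$ and pass to the limit, which is allowed because the second derivatives are bounded uniformly in $\tau$. We obtain

$$0=\langle G(y),\Pi G(y)\Pi\rangle=\|\Pi G(y)\Pi\|^2,$$

contradicting (5.1). ∎

## 6. Concluding Remarks

For a one-layer loop block with a fixed number of heads, read at its last column, the memory needed to approximate the CG iterates arbitrarily well is $2n+O(1)$, under the hypotheses of Table 1. The three vectors of [14] are optimal, up to an additive constant, for an exact loop with one product per pass. One of them becomes unnecessary as soon as any positive error is allowed. Supervision on the iterates thus forces a model to carry about two vectors, but it need not carry $r_t$ and $d_t$ in addition to $x_t$.

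The lower bounds concern reproducing the iterates. A method that only has to converge, such as Richardson iteration, can use one vector. We have not optimized the additive constants, and Corollary 4.2 gives little information at the dimension $n=20$ of the experiments in [14].

Two questions remain open. With one product per pass, Theorem 4.1(iii) and a rounded version of (1.2) place the required number of bits between about $2n\log_2(1/\varepsilon)$ and $3n\log_2(1/\varepsilon)$. Recurrence (3.1) does not close this gap, because it needs extra precision. It would also be of interest to treat loop blocks with several layers, where the last column can depend on products formed by all the other columns.
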